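# Random projections identify axial symmetry in every dimension and for every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of independent random projections needed to identify all axes of symmetry of a distribution in $\mathbb R^d$. Under Carleman's condition, $d$ projections suffice almost surely, as conjectured by Cholaquidis, Fraiman, Hernández-Banadik and Nagy, and $d-1$ may not. For an arbitrary distribution, with no moment or smoothness assumption, the number needed is almost surely finite and has a geometric tail. Carleman's condition is exactly the moment growth condition under which a fixed number suffices. In both settings the projection criterion grows linearly with the distance to the set of axes. This gives the optimal root-$n$ Hausdorff rate for the level-set estimator.

**Keywords:** axial symmetry, random projections, Cramér–Wold theorem, Carleman's condition, set estimation

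**2020 MSC:** 62H12, 62G05, 60E05

## 1. Introduction

Axial symmetry is invariance of a distribution under the map that fixes a line and reverses the directions orthogonal to it; see [11] for related notions of multivariate symmetry. An unknown axis can be sought by comparing a few one-dimensional projections of the distribution with those of its transform. The question is how many projections rule out all false axes at once.

Under Carleman's condition, one random projection almost surely rejects any given false axis, by a theorem of Cuesta-Albertos, Fraiman and Ransford [8]. Under the same condition, Cholaquidis, Fraiman, Hernández-Banadik and Nagy [7, Theorem 1] proved that two random projections reject all false axes in the plane. They conjectured that $d$ projections do so in $\mathbb R^d$. They also gave a Cauchy example in which $k$ projections fail with probability at least $2^{-k}$, and noted that it does not cover laws with a finite mean. The later paper [6] tests for an unknown axis when the covariance eigenvalues are distinct, which leaves only finitely many candidates.

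Let $N$ be the number of independent uniform directions drawn until no false axis remains. We prove the following in every dimension $d\ge2$.

- If the law is determined by its moments, then $N\le d$ almost surely, which proves the conjecture. Equality holds for every such law that is centrally symmetric and not spherical. For the other laws we give a finer bound, which can equal two in any dimension.
- For **every** law there is $\gamma>0$ with $\mathbb P(N>k)\le 2e^{-\gamma k}$. Geometric decay, as in the Cauchy example, is thus the worst that can happen.
- For every $k$ and every moment bound violating Carleman's condition, some law obeying the bound has a false axis for every choice of $k$ directions.

The first two results come with a linear lower bound on the projection criterion. As a result, the estimator of [7], previously known to be consistent for absolutely continuous planar laws satisfying Carleman's condition, attains the root-$n$ rate for every law in every dimension.

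The inequality $N\le d$ is a short application of a dimension-counting principle due to Sontag [12], also known as the finite witness theorem [2]; see [1] for recent extensions. That principle needs analyticity, which here comes from the moments. Without moments we use a different fact: smoothed half-space probabilities of any law are almost everywhere differentiable in the direction, and their gradients determine the infinitesimal symmetries of the law.

Section 2 sets up the problem. Section 3 studies the criterion near the set of axes (Section 3.1), proves identification with and without moments (Theorems 1 and 2), and gives the counterexample (Theorem 3). Section 4 derives the rates of estimation (Theorem 4).

## 2. Setup and motivation

Let $X$ be a random vector with law $P$ in $\mathbb R^d$, $d\ge2$, and let $\nu$ be the uniform distribution on the unit sphere $\mathbb S^{d-1}$. Symmetry is taken about a specified center, which we place at the origin. In [7] this center is the mean whenever the mean exists. Put $R_u=2uu^\top-I_d$ and
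$$\mathcal U=\{u\in\mathbb S^{d-1}:R_uX\overset d=X\}.$$
This set is closed and $\mathcal U=-\mathcal U$. Let $\delta(u)$ be the geodesic distance from $u$ to $\mathcal U$, with $\delta\equiv1$ if $\mathcal U=\emptyset$.

For $w,w'\in\mathbb R^d$, write
$$\Delta(w,w')=\sup_{t\in\mathbb R}\big|\mathbb P(\langle X,w\rangle\le t)-\mathbb P(\langle X,w'\rangle\le t)\big|.$$
For a list $\mathfrak H=(h_1,\dots,h_k)$ of unit vectors, the criterion of [7] and its zero set are
$$g_h(u)=\Delta(h,R_uh),\qquad g_{\mathfrak H}=\frac1k\sum_{j=1}^kg_{h_j},\qquad \mathcal U^{\mathfrak H}=\{u:g_{\mathfrak H}(u)=0\}\supseteq\mathcal U.$$
From now on $h_1,h_2,\dots$ are independent with law $\nu$, and $\mathfrak H_k=(h_1,\dots,h_k)$.

**Definition 1.** The *identification number* and the *stability constant* are
$$N=\inf\{k\ge1:\mathcal U^{\mathfrak H_k}=\mathcal U\},\qquad \kappa(\mathfrak H)=\inf_{u\notin\mathcal U}\frac{g_{\mathfrak H}(u)}{\delta(u)},$$
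where $\inf\emptyset=\infty$.

If $\kappa(\mathfrak H)>0$, then $\mathcal U^{\mathfrak H}=\mathcal U$, and $\kappa$ stays positive when the list is extended.

**Lemma 1.** *We have*
$$\Delta(w,w')=\sup_\phi\big|\mathbb E\phi(\langle X,w\rangle)-\mathbb E\phi(\langle X,w'\rangle)\big|,$$
*where $\phi$ ranges over continuous distribution functions. In particular, $g_h(u)$ is lower semicontinuous in $(h,u)$.*

*Proof.* The identity $\mathbb E\phi(Y)=\int\mathbb P(Y>t)\,d\phi(t)$ bounds the supremum by $\Delta$. For the reverse inequality, take $\phi$ uniform on $[t,t+\epsilon]$ and let $\epsilon\downarrow0$. Thus $\Delta$ is a supremum of continuous functions. ∎

The set $\mathbb S^{d-1}\setminus\mathcal U$ is a countable union of compact sets, and the minimum of $g_{\mathfrak H}/\delta$ over each of them is lower semicontinuous in $\mathfrak H$. Hence $N$ and $\kappa(\mathfrak H_k)$ are measurable.

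## 3. Theoretical results

### 3.1. On the criterion near the set of axes

In this subsection $P$ is arbitrary. Let $G=\{A\in O(d):AX\overset d=X\}$, a closed subgroup of $O(d)$. For $A\in G$ we have $\langle X,Aw\rangle\overset d=\langle X,w\rangle$. Also $A\,\mathcal U=\mathcal U$, since $R_{Au}=AR_uA^{-1}$.

The Lie algebra $\mathfrak g$ of $G$ is the linear space of skew-symmetric $S$ with $e^{tS}\in G$ for all $t$. By the closed subgroup theorem [9, Theorem 3.42], every sufficiently small skew-symmetric $S$ with $e^S\in G$ lies in $\mathfrak g$. Let $\mathfrak g^\perp$ be the orthogonal complement of $\mathfrak g$ among skew-symmetric matrices, for the inner product $\operatorname{tr}(S^\top S')$.

For a unit vector $v$ and $\xi\perp v$, put $J_{v,\xi}=\xi v^\top-v\xi^\top$. If $\|\xi\|=1$ and $J=J_{v,\xi}$, then $R_vJR_v=-J$. Consequently,
$$u=\cos\theta\,v+\sin\theta\,\xi=e^{\theta J}v\quad\Longrightarrow\quad R_u=e^{\theta J}R_ve^{-\theta J}=R_ve^{-2\theta J}.\tag{1}$$

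Part (i) below is a routine consequence of Lie theory; see [4] for related results on closed groups containing reflections.

**Proposition 1.** *Suppose $\mathcal U\ne\emptyset$.*

*(i) There are finitely many nonzero linear subspaces $L_i$ such that $\mathcal U=\bigcup_i(L_i\cap\mathbb S^{d-1})$.*

*(ii) Define the compact set*
$$\mathcal J=\mathfrak g^\perp\cap\bigcup_i\{J_{v,\xi}:v\in L_i,\ \xi\in L_i^\perp,\ \|v\|=\|\xi\|=1\}.$$
*For every $u\notin\mathcal U$ there is $J\in\mathcal J$ such that $g_h(u)=\Delta(h,e^{-2\delta(u)J}h)$ for all $h$.*

*Proof.* (i) For $v\in\mathcal U$, let $L(v)=\mathbb Rv\oplus\{\xi\perp v:J_{v,\xi}\in\mathfrak g\}$. Every unit vector of $L(v)$ is $\pm v$ or has the form $e^{\theta J}v$ with $J\in\mathfrak g$, so it lies in $\mathcal U$.

Conversely, let $u\in\mathcal U$ make a small angle $\theta>0$ with $v$. By (1), $e^{-2\theta J}=R_vR_u\in G$, so $J\in\mathfrak g$ and $u\in L(v)$. Thus $L(v)\cap\mathbb S^{d-1}$ is a neighborhood of $v$ in $\mathcal U$, and compactness gives (i).

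(ii) Let $v$ be a point of $\mathcal U$ nearest to $u$, say $v\in L_i$. Write $u$ as in (1), with $\theta=\delta(u)\in(0,\pi/2]$. Since $v$ maximizes $\langle u,\cdot\rangle$ on $\mathcal U$, the vector $\xi$ is orthogonal to the velocity at $v$ of every smooth curve in $\mathcal U$ through $v$.

Great circles in $L_i$ give $\xi\in L_i^\perp$. For $S\in\mathfrak g$, the curve $e^{tS}v$ gives $\operatorname{tr}(J^\top S)=2\langle\xi,Sv\rangle=0$. Hence $J\in\mathcal J$. The formula for $g_h(u)$ follows from (1), because $R_v\in G$. ∎

Note that $0\notin\mathcal J$. If $\mathcal U=\emptyset$, we set $\mathcal J=\emptyset$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $s\in\mathbb R$ and $w\in\mathbb R^d$, define
$$f_s(w)=\mathbb E\,\Phi(\langle X,w\rangle-s),\qquad W_s(w)=\mathbb E\big[\|X\|\varphi(\langle X,w\rangle-s)\big].$$
Where $W_s(w)<\infty$, put $V_s(w)=\mathbb E[X\varphi(\langle X,w\rangle-s)]$.

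The next lemma replaces all moment assumptions. Almost everywhere differentiability of coordinatewise monotone functions is known [5]. We include the argument because we also need the gradient.

**Lemma 2.** *For every $P$ and $s$, the function $W_s$ is locally integrable on $\mathbb R^d$. At Lebesgue almost every $w$, the function $f_s$ is Fréchet differentiable with gradient $V_s(w)$.*

*Proof.* For every $x$ and $i$ we have $\int_{\mathbb R}|x_i|\varphi(\langle x,w\rangle-s)\,dw_i\le1$. By Tonelli's theorem,
$$\int_{[-a,a]^d}W_s(w)\,dw\le d(2a)^{d-1}.$$

Both $f_s$ and $V_s$ are additive in $P$. We may therefore split $P$ into $2^d$ finite measures, each carried by a closed orthant, and treat them separately. After changing signs of coordinates, $f_s$ is then nondecreasing in each coordinate.

Fix a nonzero $e\in\mathbb Q^d$. On almost every line parallel to $e$, the function $W_s$ is locally integrable. On such a line, Fubini's theorem gives
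$$f_s(w+te)-f_s(w)=\int_0^t\langle V_s(w+ye),e\rangle\,dy.$$
By Lebesgue's differentiation theorem, almost every $w$ satisfies
$$f_s(w+te)-f_s(w)=t\langle V_s(w),e\rangle+o(t)\qquad\text{for all }e\in\mathbb Q^d.$$

Fix such a $w$ and an integer $m\ge1$. Every unit vector $e$ lies coordinatewise between two points $e^-\le e^+$ of the finite set $m^{-1}\mathbb Z^d\cap[-1,1]^d$, with $\|e^\pm-e\|\le\sqrt d/m$. For $t>0$, monotonicity gives $f_s(w+te^-)\le f_s(w+te)\le f_s(w+te^+)$. Therefore
$$\limsup_{t\downarrow0}\sup_{\|e\|=1}\left|\frac{f_s(w+te)-f_s(w)}t-\langle V_s(w),e\rangle\right|\le\frac{\sqrt d}{m}\,\|V_s(w)\|.$$
Let $m\to\infty$. ∎

In polar coordinates, Lemma 2 provides a radius $\tau>0$ with the following property. For all rational $s$, the function $h\mapsto W_s(\tau h)$ is $\nu$-integrable, and the differentiability statement holds at $\tau h$ for $\nu$-almost every $h$. Replacing $X$ by $\tau X$ changes neither $\Delta$ nor $G$, nor any hypothesis of Theorems 1 and 2.

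We may thus assume that there is a Borel set $D\subseteq\mathbb S^{d-1}$ with $\nu(D)=1$ such that, for all $s\in\mathbb Q$,
$$\int W_s\,d\nu<\infty,\qquad f_s\text{ is differentiable at each }h\in D\text{ with gradient }V_s(h).\tag{2}$$
For $h\in D$, define the linear space
$$K_h=\{S\text{ skew-symmetric}:\langle V_s(h),Sh\rangle=0\text{ for all }s\in\mathbb Q\}.$$

**Lemma 3.** *Let $\mathfrak H$ be a finite list in $D$ such that $\mathcal J\cap\bigcap_{h\in\mathfrak H}K_h=\emptyset$. Then there is $\delta_0>0$ such that*
$$g_{\mathfrak H}(u)\ge\delta_0\,\delta(u)\qquad\text{whenever }\delta(u)<\delta_0.$$
*If a finite list $\mathfrak H'$ extends $\mathfrak H$ and $g_{\mathfrak H'}$ has no zero in $\{\delta\ge\delta_0\}$, then $\kappa(\mathfrak H')>0$.*

*Proof.* If $\mathcal U=\emptyset$, the first claim holds with $\delta_0=1$. Otherwise, suppose it fails. Then there are $u_\ell$ with $0<\theta_\ell:=\delta(u_\ell)\to0$ and $g_{\mathfrak H}(u_\ell)/\theta_\ell\to0$.

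Let $J_\ell\in\mathcal J$ be given by Proposition 1(ii), and pass to a subsequence with $J_\ell\to J\in\mathcal J$. For $h\in\mathfrak H$ and $s\in\mathbb Q$, Lemma 1 and (2) give
$$g_h(u_\ell)\ge\big|f_s(e^{-2\theta_\ell J_\ell}h)-f_s(h)\big|=2\theta_\ell\,|\langle V_s(h),Jh\rangle|+o(\theta_\ell).$$
Hence $J\in K_h$ for every $h\in\mathfrak H$, a contradiction.

For the second claim, $g_{\mathfrak H'}$ dominates a positive multiple of $g_{\mathfrak H}$. By lower semicontinuity, it is also bounded away from zero on the compact set $\{\delta\ge\delta_0\}$. ∎

### 3.2. On identification under Carleman's condition

Carleman's condition requires finite moments with $\sum_m(\mathbb E\|X\|^m)^{-1/m}=\infty$. It makes every projection moment-determinate. By the Cramér–Wold theorem, $P$ is then *determined by its moments*: its moments are finite and no other law has the same mixed moments. We use only this weaker property.

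Put $p_m(w)=\mathbb E\langle X,w\rangle^m$, a homogeneous polynomial. If $P$ is determined by its moments, then for $A\in O(d)$,
$$A\in G\iff p_m\circ A=p_m\ \text{ for all }m.\tag{3}$$
Let $r\le d-1$ be the largest rank attained by the differential of any map $(p_{m_1},\dots,p_{m_j}):\mathbb S^{d-1}\to\mathbb R^j$.

**Theorem 1.** *Let $P$ be determined by its moments, as is the case under Carleman's condition. The following hold almost surely.*

*(i) $\kappa(\mathfrak H_d)>0$. In particular, $N\le d$.*

*(ii) If $X\overset d=-X$ and $X$ is not spherically symmetric, then $N=d$.*

*(iii) If $X$ and $-X$ have different laws, then $r\ge1$ and $N\le d+1-r$.*

We first record the form of the principle of [12, 2] that we need.

**Lemma 4.** *Let $Z$ be a second countable smooth manifold of dimension $q\ge0$. Let $F:Z\times(\mathbb R^d\setminus\{0\})\to\mathbb R$ be smooth, and real-analytic in its second argument. For Lebesgue almost every $(w_1,\dots,w_{q+1})$, each $z\in Z$ with $F(z,w_1)=\dots=F(z,w_{q+1})=0$ satisfies $F(z,\cdot)\equiv0$.*

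*Proof.* Suppose $F(z,\cdot)\not\equiv0$ vanishes at every $w_j$. Since $\mathbb R^d\setminus\{0\}$ is connected, each of these zeros has finite order. So there are multi-indices $\alpha_j$ with
$$\partial_w^{\alpha_j}F(z,w_j)=0,\qquad\nabla_w\partial_w^{\alpha_j}F(z,w_j)\ne0,\qquad j=1,\dots,q+1.$$
Fix the multi-indices. The $q+1$ equations have independent differentials, because only the $j$-th involves $w_j$. These conditions therefore define a manifold of points $(z,w_1,\dots,w_{q+1})$ of dimension
$$q+(q+1)(d-1)=(q+1)d-1.$$
Its projection to $\mathbb R^{(q+1)d}$ is null. There are countably many choices of multi-indices. ∎

We can realize $h_j=w_j/\|w_j\|$ with independent standard Gaussian vectors $w_j$. So if $F$ is homogeneous in $w$, the conclusion holds almost surely for $h_1,\dots,h_{q+1}$. It holds simultaneously for countably many such $F$.

*Proof of Theorem 1.* (i) Assume $\mathcal U\ne\mathbb S^{d-1}$, since otherwise $\kappa=\infty$. Apply Lemma 4 with $Z=\mathbb S^{d-1}$ to the functions $p_m(R_uw)-p_m(w)$. If $u\in\mathcal U^{\mathfrak H_d}$, they all vanish at $h_1,\dots,h_d$. Almost surely this forces them to vanish identically, and then $u\in\mathcal U$ by (3). Thus $\mathcal U^{\mathfrak H_d}=\mathcal U$ almost surely.

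It remains to verify the hypothesis of Lemma 3, for which we may assume $\mathcal U\ne\emptyset$. Each manifold
$$Z_i=(L_i\cap\mathbb S^{d-1})\times(L_i^\perp\cap\mathbb S^{d-1})$$
has dimension $d-2$. Apply Lemma 4 on each $Z_i$ to the functions $\langle\nabla p_m(w),J_{v,\xi}w\rangle$. Work on the almost sure event where these conclusions hold and all $h_j\in D$.

Suppose $J\in\mathcal J$ lies in $K_h$ for every $h\in\mathfrak H_d$. For such an $h$, consider the finite signed measure
$$\sigma(B)=\mathbb E\big[\langle X,Jh\rangle\mathbf 1\{\langle X,h\rangle\in B\}\big].$$
The continuous function $(\sigma*\varphi)(s)=\langle V_s(h),Jh\rangle$ vanishes on $\mathbb Q$, hence everywhere. Taking Fourier transforms gives $\sigma=0$. Therefore
$$\langle\nabla p_m(h),Jh\rangle=m\int y^{m-1}\,d\sigma(y)=0\qquad(m\ge1,\ h\in\mathfrak H_d).$$
By Lemma 4, $\langle\nabla p_m(w),Jw\rangle=0$ for all $w$ and $m$. Thus $p_m\circ e^{tJ}=p_m$ for all $t$, and $J\in\mathfrak g$ by (3). This is impossible, since $J\in\mathfrak g^\perp\setminus\{0\}$. Lemma 3 now gives $\kappa(\mathfrak H_d)>0$.

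(ii) We use an observation from [7, Section 2]. If $u$ is orthogonal to $h_1,\dots,h_{d-1}$, then $R_uh_j=-h_j$, so $u\in\mathcal U^{\mathfrak H_{d-1}}$. The line spanned by $u$ is uniformly distributed. A law that is not spherical has $\nu(\mathcal U)=0$ [7, Proposition 2]. Hence $u\notin\mathcal U$ and $N>d-1$ almost surely.

(iii) By (3), some $p_{m_0}$ of odd degree is nonzero. It is nonconstant on the sphere, so $r\ge1$. Also $p_{m_0}(h_1)\ne0$ almost surely.

Choose $p=(p_{m_1},\dots,p_{m_r}):\mathbb S^{d-1}\to\mathbb R^r$ with rank $r$ at some point. By analyticity, $p$ is a submersion almost everywhere, so preimages of null sets are null. By Sard's theorem, $p(h_1)$ is almost surely a regular value. Fix such an $h_1$ with $p_{m_0}(h_1)\ne0$. Then
$$Z=\{z\in\mathbb S^{d-1}\setminus\{-h_1\}:p(z)=p(h_1)\}$$
is a manifold of dimension $d-1-r$.

If $g_{h_1}(u)=0$, then $z=R_uh_1$ satisfies $p_m(z)=p_m(h_1)$ for all $m$. Taking $m=m_0$ excludes $z=-h_1$, so $z\in Z$. Since $h_1+z=2\langle u,h_1\rangle u$, we have $u=\pm u(z)$, where $u(z)=(h_1+z)/\|h_1+z\|$.

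Apply Lemma 4 on $Z$ to the functions $p_m(R_{u(z)}w)-p_m(w)$. Almost surely, the $d-r$ directions $h_2,\dots,h_{d+1-r}$ reject every such $u\notin\mathcal U$. Fubini's theorem completes the proof. ∎

**Remark 1.** Let $X$ have independent coordinates, each a centered standard exponential variable. Up to constants, the cumulants of $\langle X,w\rangle$ of order $m\ge2$ are $\sum_iw_i^m$, and cumulants are polynomials in the moments. For $m=2,\dots,d+1$, their gradients span $\mathbb R^d$ when the $w_i$ are distinct and nonzero. Hence $r=d-1$, and two projections suffice in every dimension.

**Remark 2.** The bound $N\le d$ also holds if the characteristic function $\psi$ of $X$ is real-analytic on $\mathbb R^d\setminus\{0\}$. Apply Lemma 4 to $|\psi(R_uw)-\psi(w)|^2$, which vanishes at $w_j$ whenever $g_{h_j}(u)=0$. This covers finite mixtures of nondegenerate multivariate $t$ laws.

### 3.3. On identification without moment assumptions

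For a general law, a single false axis can survive on a set of directions of positive measure, so dimension counting is not available. Finitely many directions nevertheless suffice.

**Theorem 2.** *For every probability distribution $P$ on $\mathbb R^d$ there are constants $c,\gamma>0$, depending on $P$, such that for all $k\ge1$,*
$$\mathbb P\big(g_{\mathfrak H_k}(u)\ge c\,\delta(u)\ \text{ for all }u\in\mathbb S^{d-1}\big)\ge1-2e^{-\gamma k}.$$
*In particular, $\mathbb P(N>k)\le2e^{-\gamma k}$, and $N<\infty$ almost surely.*

We first show that the spaces $K_h$ detect every infinitesimal rotation that is not a symmetry.

**Lemma 5.** *If $S\in K_h$ for $\nu$-almost every $h$, then $S\in\mathfrak g$.*

*Proof.* Fix $s\in\mathbb Q$ and $t>0$. By (2) and rotation invariance of $\nu$, we have $\int_0^tW_s(e^{yS}h)\,dy<\infty$ for almost every $h$. For such $h$, Fubini's theorem gives
$$f_s(e^{tS}h)-f_s(h)=\int_0^t\langle V_s(e^{yS}h),Se^{yS}h\rangle\,dy.$$
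Using rotation invariance again,
$$\int|f_s(e^{tS}h)-f_s(h)|\,d\nu(h)\le t\int|\langle V_s(h),Sh\rangle|\,d\nu(h)=0.$$
Since $f_s$ is continuous, $f_s(e^{tS}h)=f_s(h)$ for every unit vector $h$.

Now $f_s(h)=\mathbb P(\langle X,h\rangle+\zeta\ge s)$, where $\zeta$ is an independent standard normal variable. The characteristic function of $\zeta$ has no zeros, so the numbers $f_s(h)$, $s\in\mathbb Q$, determine the law of $\langle X,h\rangle$. The Cramér–Wold theorem gives $e^{tS}\in G$. This holds for all $t>0$, so $S\in\mathfrak g$. ∎

*Proof of Theorem 2.* Consider the decreasing sequence of linear spaces
$$\mathcal K_k=\mathfrak g^\perp\cap K_{h_1}\cap\dots\cap K_{h_k}.$$
Condition on $h_1,\dots,h_k$ and suppose $\mathcal K_k$ contains some $S\ne0$. By Lemma 5, the set $\{h\in D:S\notin K_h\}$ has positive measure. Almost surely a later direction falls in it, and the dimension drops. Hence almost surely $\mathcal K_{k_0}=\{0\}$ for some finite $k_0$. Since $\mathcal J\subseteq\mathfrak g^\perp\setminus\{0\}$, Lemma 3 applies to $\mathfrak H_{k_0}$ and provides $\delta_0>0$.

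The sequence $(h_j)$ is almost surely dense. For each $u\notin\mathcal U$, the set $\{h:g_h(u)>0\}$ is nonempty by the Cramér–Wold theorem and open by Lemma 1, so it contains some $h_j$. The open sets $\{u:g_{h_j}(u)>0\}$ therefore cover the compact set $\{\delta\ge\delta_0\}$, and finitely many of them suffice. By Lemma 3, almost surely $\kappa(\mathfrak H_k)>0$ for all large $k$.

Consequently there are a deterministic integer $\ell$ and a constant $b>0$ with
$$\mathbb P(\kappa(\mathfrak H_\ell)\ge b)\ge3/4.$$
For $k\ge\ell$, the list $\mathfrak H_k$ contains $q=\lfloor k/\ell\rfloor\ge k/(2\ell)$ disjoint blocks of length $\ell$. By Hoeffding's inequality, at least $q/2$ of them have $\kappa\ge b$, except with probability at most $e^{-q/8}$. On that event, for every $u$,
$$g_{\mathfrak H_k}(u)\ge\frac\ell k\cdot\frac q2\cdot b\,\delta(u)\ge\frac b4\,\delta(u).$$
Take $c=b/4$ and $\gamma=1/(16\ell)$. For $k<\ell$ the claim is trivial, since $2e^{-\gamma k}>1$. ∎

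### 3.4. A counterexample with moments of all orders

We now show that $\gamma$ cannot be chosen uniformly in $P$ and that the geometric tail cannot be improved, even when all moments are finite. Sharpness of Carleman's condition for a fixed pair of laws is known [3, 8]. Here we combine the classical Denjoy–Carleman product construction with a combinatorial pattern that defeats all lists of $k$ directions at once.

**Theorem 3.** *Let $M_m>0$, $m\ge1$, be such that $a_m=M_m^{-1/m}$ is nonincreasing and summable. For all $d\ge2$ and $k\ge1$ there is an absolutely continuous, centrally symmetric $X\in\mathbb R^d$ with $\mathbb E\|X\|^m\le M_m$ for all $m$, such that:*

*(i) $\mathcal U^{\mathfrak H}\ne\mathcal U$ for every list $\mathfrak H$ of $k$ directions;*

*(ii) $\mathbb P(N>j)\ge2^{-j}$ for every $j\ge1$.*

**Lemma 6.** *For every $k$ and all large $q$, there is $b\in\{0,1\}^{\mathbb Z_q}$ with the following properties.*

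*(a) For every $a\in\mathbb Z_q$ there is $i$ with $b_{a-i}\ne b_i$.*

*(b) For every $I\subseteq\mathbb Z_q$ with $|I|\le k$, there is $a$ with $b_{a-i}=b_i$ for all $i\in I$.*

*Proof.* Choose $b$ uniformly at random. The involution $i\mapsto a-i$ has at most two fixed points, so (a) fails with probability at most $q\,2^{-(q-2)/2}$.

For (b) it suffices to treat $|I|=k$. Fix $I$ and a pattern $\beta\in\{0,1\}^I$. Each set $a-I$ meets $a'-I$ for at most $k^2$ values of $a'$, so at least $q/k^2$ of these sets are pairwise disjoint. The probability that no $a$ has $(b_{a-i})_{i\in I}=\beta$ is thus at most $(1-2^{-k})^{q/k^2}$. Summing over $I$ and $\beta$, property (b) fails with probability at most $(2q)^k(1-2^{-k})^{q/k^2}$. Both bounds tend to zero. ∎

*Proof of Theorem 3.* We first construct a spherical law whose characteristic function has compact support. Put $\operatorname{sinc}y=\sin y/y$ and
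$$\chi(y)=\prod_{j\ge1}\operatorname{sinc}(a_jy),\qquad\rho(y)=\operatorname{sinc}^2(y)\,\chi(y)^2.$$
Since $\sum a_j<\infty$, both are characteristic functions of bounded random variables. Also $|\chi(y)|\le\min\{1,M_m|y|^{-m}\}$, because $a_1\cdots a_m\ge1/M_m$.

Thus $\rho/\int\rho$ is a probability density whose $m$-th absolute moment is at most $CM_m$, where $C=\pi/\int\rho\ge1$. By Fourier inversion, its characteristic function has compact support.

Let $Y$ have $d$ independent coordinates with this density, and let $O$ be an independent Haar-distributed orthogonal matrix. The law $P_*$ of $OY/(2Cd)$ is spherical and absolutely continuous. By Minkowski's inequality, $\int\|x\|^m\,dP_*\le2^{-m}M_m$. Its characteristic function $\psi_*$ is radial and vanishes outside a ball of some radius $\varrho$.

Take $q$ and $b$ from Lemma 6. For $\theta\in\mathbb R$ write $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)^\top$. For $i,a\in\{0,\dots,q-1\}$, identified with $\mathbb Z_q$, put
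$$v_i=e(\pi i/q),\qquad u_a=e(\pi a/(2q)).$$
Then $R_{u_a}v_i=\pm v_{a-i}$.

For $\lambda>\varrho$, let $\mathcal C_i$ be the set of unit vectors $h$ such that the line $\mathbb Rh$ meets the closed ball with center $\lambda v_i$ and radius $\varrho$. It consists of two caps about $\pm v_i$, of angular radius $\arcsin(\varrho/\lambda)$. Fix $\lambda$ so large that the $\mathcal C_i$ are pairwise disjoint and $\nu(\bigcup_i\mathcal C_i)\le1/2$. Define
$$dP(x)=\Big(1+\frac1q\sum_ib_i\cos(\lambda\langle v_i,x\rangle)\Big)\,dP_*(x).$$
The factor is even and takes values in $[0,2]$. The Fourier transform of $P$ is
$$\psi=\psi_*+\sum_ib_i\psi_i,\qquad\psi_i(w)=\frac{\psi_*(w-\lambda v_i)+\psi_*(w+\lambda v_i)}{2q}.$$
Since $\psi_i(0)=0$, $P$ is a probability measure. It is absolutely continuous, centrally symmetric, and satisfies the moment bounds.

We have $\psi_i\circ R_{u_a}=\psi_{a-i}$, so
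$$\psi(R_{u_a}w)-\psi(w)=\sum_i(b_{a-i}-b_i)\psi_i(w).\tag{4}$$
The function $\psi_i$ vanishes on the whole line $\mathbb Rh$ unless $h\in\mathcal C_i$. At $w=\lambda v_i$, the right side of (4) therefore equals $(b_{a-i}-b_i)/(2q)$. By Lemma 6(a), no $u_a$ belongs to $\mathcal U$.

Given a list $\mathfrak H$ of $k$ directions, let $I$ be the set of $i$ for which $\mathcal C_i$ meets $\mathfrak H$. Then $|I|\le k$, and Lemma 6(b) provides $a$ such that (4) vanishes on $\mathbb Rh$ for every $h\in\mathfrak H$. Hence $u_a\in\mathcal U^{\mathfrak H}\setminus\mathcal U$, proving (i).

If $h_1,\dots,h_j$ all avoid $\bigcup_i\mathcal C_i$, then every $u_a$ lies in $\mathcal U^{\mathfrak H_j}$. This has probability at least $2^{-j}$, proving (ii). ∎

**Corollary 1.** *Let $M_m>0$ with $M_m^{1/m}$ nondecreasing. Consider the laws on $\mathbb R^d$ with $\mathbb E\|X\|^m\le M_m$ for all $m$. There is an integer $k$ such that $N\le k$ almost surely for each of these laws if and only if $\sum_mM_m^{-1/m}=\infty$. In that case the smallest such $k$ is $d$.*

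*Proof.* Combine Theorems 1 and 3. For minimality, apply Theorem 1(ii) to the uniform law on two points $\pm x$ with $\|x\|=M_1$. ∎

## 4. Rates for the plug-in estimator

Let $X_1,\dots,X_n$, $n\ge2$, be an i.i.d. sample from $P$, independent of the directions. Let $P^{(1)}$ and $P^{(2)}$ be the empirical measures of the first $n_1=\lfloor n/2\rfloor$ and the last $n_2=n-n_1$ observations. The estimator of [7] is
$$\mathcal U_{n,k}(\epsilon)=\{u\in\mathbb S^{d-1}:\widehat g_{n,k}(u)<\epsilon\},$$
where
$$\widehat g_{n,k}(u)=\frac1k\sum_{j=1}^k\sup_t\big|P^{(1)}\{x:\langle x,h_j\rangle\le t\}-P^{(2)}\{x:\langle x,R_uh_j\rangle\le t\}\big|.$$
As in [7], the triangle inequality gives, for every $k$,
$$\|\widehat g_{n,k}-g_{\mathfrak H_k}\|_\infty\le A_n:=\sum_{i=1}^2\sup_B|P^{(i)}(B)-P(B)|,\tag{5}$$
where $B$ ranges over closed half-spaces.

Half-spaces have VC dimension $d+1$, so $\mathbb EA_n\le C_0\sqrt{d/n}$ for an absolute constant $C_0$ [13, Theorem 8.3.23]. Changing one observation in group $i$ changes $A_n$ by at most $1/n_i$, and $1/n_1+1/n_2\le6/n$. The bounded differences inequality [10] therefore yields
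$$\mathbb P\big(\sqrt n\,A_n\ge C_0\sqrt d+x\big)\le e^{-x^2/3},\qquad x>0.\tag{6}$$
Write $d_H$ for the Hausdorff distance associated with the geodesic distance.

**Theorem 4.** *Let $\alpha\in(0,1)$ and $\epsilon_n=\big(C_0\sqrt d+\sqrt{3\log(1/\alpha)}\big)/\sqrt n$.*

*(i) Let $P$ be arbitrary, with $c,\gamma$ as in Theorem 2. With probability at least $1-\alpha-2e^{-\gamma k}$,*
$$\mathcal U\subseteq\mathcal U_{n,k}(\epsilon_n)\subseteq\{u:\delta(u)\le2\epsilon_n/c\}.\tag{7}$$

*(ii) Let $P$ be determined by its moments and $k\ge d$. For almost every $\mathfrak H_k$ we have $\kappa(\mathfrak H_k)>0$, and (7) holds with $\kappa(\mathfrak H_k)$ in place of $c$, with conditional probability at least $1-\alpha$.*

*If $\mathcal U\ne\emptyset$, then (7) gives $d_H(\mathcal U,\mathcal U_{n,k}(\epsilon_n))\le2\epsilon_n/c$. If $\mathcal U=\emptyset$, it gives $\mathcal U_{n,k}(\epsilon_n)=\emptyset$ once $2\epsilon_n<c$.*

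*Proof.* By (6), $A_n<\epsilon_n$ with probability at least $1-\alpha$, independently of the directions. On that event, (5) gives
$$\mathcal U\subseteq\mathcal U_{n,k}(\epsilon_n)\subseteq\{g_{\mathfrak H_k}<2\epsilon_n\}.$$
Apply Theorem 2 for (i) and Theorem 1(i) for (ii). ∎

The threshold used in [7] gives an almost sure statement.

**Corollary 2.** *Let $\epsilon_n=\log n/\sqrt n$. Suppose either that $P$ is determined by its moments and $k_n=k\ge d$, or that $P$ is arbitrary and $k_n\to\infty$ at any speed. Then, almost surely:*

*(i) if $\mathcal U\ne\emptyset$, then $d_H(\mathcal U,\mathcal U_{n,k_n}(\epsilon_n))=O(\log n/\sqrt n)$;*

*(ii) if $\mathcal U=\emptyset$, then $\mathcal U_{n,k_n}(\epsilon_n)=\emptyset$ for all large $n$.*

*Proof.* By (6) and the Borel–Cantelli lemma, $A_n<\epsilon_n$ eventually. In the first case, $\kappa(\mathfrak H_k)>0$ by Theorem 1. In the second, Theorem 2 and the Borel–Cantelli lemma give $\kappa(\mathfrak H_k)\ge c$ for all large $k$. Conclude as in Theorem 4. ∎

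**Remark 3 (Optimality of the rate).** Let $P_\theta$ be the law $N(0,\operatorname{diag}(1,2,\dots,d))$ rotated by the angle $\theta=n^{-1/2}$ in the first coordinate plane, and let $P_0$ be the unrotated law. The axes of each are its principal directions, so the two sets of axes are at Hausdorff distance $\theta$.

The Kullback–Leibler divergence between the two $n$-sample laws is $n\sin^2(\theta)/4\le1/4$. By Pinsker's inequality, their total variation distance is below $0.4$. Hence every estimator has error at least $1/(2\sqrt n)$ with probability at least $0.3$ under one of the two laws. The order $n^{-1/2}$ in Theorem 4 is therefore optimal in the minimax sense.

**Remark 4 (Unknown center).** Suppose $\mathbb E\|X\|^2<\infty$ and all projections on unit vectors have densities bounded by $\Lambda$. By [7, Remark 4], centering at the sample mean adds at most $2\Lambda\|\bar X_n-\mathbb EX\|$ to the bound (5) for $X-\mathbb EX$. This term is almost surely $o(\log n/\sqrt n)$, by the law of the iterated logarithm. Corollary 2 thus remains valid for axes through the unknown mean.
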